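# A Cube-Root Law for Delay versus Stickiness in Large-Scale Load Balancing with Many Markovian Flows per Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sticky load balancer sends all packets of a flow to one server. The delay cost of this constraint has been analyzed for particular schemes that balance flow counts, assuming that packet queues equilibrate between flow events. That analysis leaves open the smallest delay that any scheme can achieve with a given amount of stickiness violation.

We determine this delay up to universal constant factors, without time scale separation, for Poisson flow and packet arrivals and exponential flow durations and service times. Let $1-\delta\ge 1/2$ be the load, $\beta$ the mean flow duration in service times, and $\epsilon$ the permitted violation probability. Suppose that a flow has at least one packet on average, that a server can carry at least $\beta^{1/3}$ flows, and that there are sufficiently many servers. Then the optimal mean packet delay is of order
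$$\min\Big\{\frac1{\delta+\epsilon},\ \beta^{1/3}+\ln\ln\frac{16}{\delta+\epsilon}\Big\}.$$
The lower bound holds for every non-anticipating scheme and any number of servers. We prove a similar law for a budget on server switches per flow. We also find the exact heavy-traffic constant under perfect stickiness, and the order of the optimal tail exponent for an intermediate range of delay thresholds.

## I. Introduction

Load balancing is very effective when each packet can be routed separately. In a large system with Poisson input and load $1-\delta$, random routing gives mean delay $1/\delta$. Power-of-$d$ routing reduces this to order $\ln(1/\delta)$ [2], [3], and pull-based routing removes queueing in the many-server limit [4]. Limits imposed by dispatcher memory and messaging are also known [5]. Stateful applications, however, need the packets of a flow to reach a single server.

Liang and Borst [1] introduced a joint flow and packet-level model of this conflict. They assumed that packet dynamics are much faster than flow dynamics, so that the delay at a server is a function of its flow count. In that setting they found that the best sticky scheme does no better than random packet routing, and that rare violations shorten the delay tail considerably. Flow counts can be balanced asymptotically optimally with little overhead [6], [7]. None of these schemes looks at packet queues.

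In the present paper we optimize over all non-anticipating schemes, without separating the time scales. We use the Markovian traffic model from the experiments in [1], with load at least $1/2$, at least one packet per flow on average, and room for $K\ge1$ flows per server. Our lower bounds hold for any number of servers, and our upper bounds for sufficiently many.

- **Mean delay.** For $K\ge\beta^{1/3}$ we determine the optimal mean delay up to universal constants, for every budget on the violation probability or on the number of switches per flow (Theorem 1). A different law can apply for smaller $K$ (Theorem 4).
- **Perfect stickiness.** For fixed flow parameters, the optimal many-server delay is asymptotic to $\ln\ln(1/\delta)/\ln(3/2)$ as $\delta\downarrow0$ (Theorem 2). At sufficiently high load, a scheme that never violates stickiness therefore has smaller delay than the values above for random and power-of-$d$ packet routing.
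- **Delay tail.** For thresholds $\chi$ from slightly above $\beta^{1/3}$ up to $K$, the smallest sum of the violation probability and the $\chi$-delay tail probability is $\exp(-\Theta(\delta\chi+\chi^{3/2}/\sqrt\beta))$ (Theorem 3).

To our knowledge, these are the first matching bounds for this trade-off that allow queue-aware schemes. The reason they differ from [1] is that a sticky dispatcher still has one-sided control over each packet queue. It can raise the input rate quickly by assigning flows, but can lower it only by waiting for flows to end.

Several related control problems have been studied. A small pool of shared capacity gives logarithmic heavy-traffic delay [8]. Queues whose arrival rate can be set directly as a function of the backlog are treated in [9], and a second-order feedback rule with revocable invitations in [10]. The exponents $1/3$ and $3/2$ are familiar from Brownian motion with parabolic drift [11].

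Our proofs set the drift of test functions to zero, as in [12]. To convert a single-server rule into a dispatcher, we adapt the use of virtual jobs and backup servers by Hong, Xie and Wang [13]; see also [14]. Cutting flows into pieces is in the spirit of flowlet switching [15]. The new ingredients are an inequality that captures the one-sided control and a multi-level rule that matches it.

Section II gives the model and Section III the main theorem. Section IV proves the lower bound, and Section V presents the matching scheme. Section VI contains Theorems 2–4, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Model Description

There are $n$ first-come-first-served servers and one dispatcher, and the system starts empty. Packet service times are exponential with mean one. Flows are initiated as a Poisson process of rate $n\lambda$ and last for exponential times with mean $\beta$. An active flow generates packets as a Poisson process of rate $\nu$. All these primitives are independent. Put
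$$K=1/\nu,\qquad F=\nu\beta,\qquad \delta=1-\lambda F.$$
Thus $K$ is the capacity of a server in flows, $F$ is the mean number of packets per flow, and $\delta$ is the spare capacity. **Throughout, we assume $K\ge1$, $F\ge1$ and $0<\delta\le1/2$.**

A *scheme* assigns each flow a server at initiation and routes each packet on arrival. It may use the parameters, the entire past of the system and randomization. It does not know future arrivals, remaining flow durations or remaining service times. Packets are never dropped or moved between queues.

A *switch* occurs when a packet is sent to a different server than the previous packet of its flow. The first packet is compared with the server assigned at initiation. A scheme is *perfectly sticky* if it never switches.

### B. Performance Metrics

*1) Stickiness violation.* The *violation probability* is the upper limit, as $T\to\infty$, of the expected number of flows that have switched by time $T$, divided by $n\lambda T$. This is the metric of [1]. The *number of switches per flow* is defined in the same way, counting every switch.

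*2) Packet-level performance.* Let $Q_i(t)$ be the number of packets at server $i$. In accordance with Little's law, the mean delay is
$$D=\limsup_{T\to\infty}\frac1{n(1-\delta)T}\int_0^T\sum_{i=1}^n\mathbb E\,Q_i(t)\,dt.$$
The *$\chi$-delay tail probability* $\widetilde G_\chi$ is the upper limit of the expected number of packets that arrive by time $T$ and have delay above $\chi$, divided by $n(1-\delta)T$. Delays include service, so $D\ge1$.

Unless stated otherwise, $c$ and $C$ denote positive universal constants whose values may change. We write $y_+=\max\{y,0\}$.

## III. Load Balancing with a Stickiness Budget

We consider two kinds of budget. Each determines an effective spare capacity $\sigma$ and an effective flow duration $\beta_*$.

| Budget | $\sigma$ | $\beta_*$ |
|---|---|---|
| Violation probability at most $\epsilon\in[0,1]$ | $\min\{1,\delta+\epsilon\}$ | $\beta$ |
| At most $r\ge0$ switches per flow | $\min\{1,\delta+r/F\}$ | $\beta/(1+r)$ |

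**Theorem 1.** *For either budget, let*
$$\Phi=\min\Big\{\frac1\sigma,\ \beta_*^{1/3}+\ln\ln\frac{16}\sigma\Big\}.$$

*(i) For every $n$, every scheme within the budget has $D\ge c\,\Phi$.*

*(ii) Suppose $K\ge\min\{\beta_*^{1/3},8/\sigma\}$. For every $n$ above a threshold depending on the parameters and the budget, some scheme within the budget has $D\le C\,\Phi$.*

The experiments in [1] have $\beta=30000$ and $K=200$ in our units. They satisfy the hypothesis of (ii), since $\beta^{1/3}\approx31$.

**Origin of the cube root.** The following heuristic is not used in the proofs. If a critically loaded server receives no new flows for a time $t$, its input falls short by about $t^2/\beta$ packets. Random fluctuations contribute about $\sqrt t$ packets. The two balance at $t=\beta^{2/3}$, when both equal $\beta^{1/3}$. Letting $\beta\to\infty$ first, as time scale separation does, hides this effect.

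**Value of stickiness violation.** Under the hypothesis of (ii), a violation probability $\epsilon$ is worth the same as $\epsilon$ extra spare capacity, up to constant factors in the delay. If $\epsilon\le\beta^{-1/3}$, it can improve the order of the mean delay only through the doubly logarithmic term. Switches have a second use, which is to shorten flows. Apart from the doubly logarithmic term, their trade-off curve for $r\le F$ is $\min\{1/\delta,\ (\beta/(1+r))^{1/3},\ F/r\}$.

## IV. Lower Bound for Arbitrary Schemes

We give each active flow a *home* server. Under an $\epsilon$-budget, this is the server assigned at initiation. Under an $r$-budget, it starts there and moves at every switch. A packet is *diverted* if it is not sent to the current home of its flow. For a given server, let $Q$ be its backlog and let $x$ be $\nu$ times the number of flows whose home it is.

Assume $D<\infty$ and $\sigma<1$, since otherwise Theorem 1(i) is trivial. Choose times $T_j\to\infty$ at which the expected total backlog is bounded. Let $\langle f\rangle$ be the expectation of $f$ averaged over the servers and over $[0,T_j]$, in the limit along a fixed free ultrafilter. The variable $x$ is at most $\nu$ times the total number of flows, so all its moments are bounded in time. With $p_q=\langle\mathbf 1\{Q=q\}\rangle$, we have
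$$\langle x\rangle=1-\delta,\qquad p_0=\delta,\qquad \langle Q\rangle\le D.$$

Let $\varphi$ be the average rate of diverted packets per server. By memorylessness, a flow generates $F$ further packets on average after its first switch. Hence $\varphi\le\lambda\epsilon(1+F)\le2\epsilon$ under an $\epsilon$-budget. Under an $r$-budget, $\varphi\le\lambda r\le r/F$. In both cases,
$$\delta+\varphi/2\le\sigma.\tag{1}$$

The variable $x$ drops by $\nu$ when a flow ends or moves its home away. Since $\nu\lambda\le1/\beta$, these drops add up to at most $1/\beta_*$ per unit time on average.

Finally, balancing the crossings between levels $q$ and $q+1$ gives
$$p_{q+1}\le\langle x\mathbf 1\{Q=q\}\rangle+\varphi_q,\qquad\sum_q\varphi_q\le\varphi,\tag{2}$$
where $\varphi_q$ is the rate of diverted packets that find a backlog $q$.

The next lemma limits how often a short queue can have a high input rate.

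**Lemma 1.** *For all $z\in(0,1)$ and $u>0$,*
$$\big\langle z^Q(x-1/z-u)_+\big\rangle\le\varphi+\frac1{(1-z)u\beta_*}.$$

*Proof.* Let $\psi(x)=\min\{(x-1/z)_+,u\}$ and $f=(1-z^Q)\psi(x)$. This function is bounded, so its average drift is zero. It is nondecreasing in both variables, so we may ignore increases of $x$ and packets diverted to the server when bounding the drift from below.

Undiverted packets arrive with intensity $x-\tilde x$, where $\tilde x\ge0$ and $\langle\tilde x\rangle=\varphi$. Each raises $f$ by $(1-z)z^Q\psi(x)$. Services have intensity at most one, and each lowers $f$ by $(1-z)z^{Q-1}\psi(x)$. A drop in $x$ lowers $f$ by at most the size of the drop. Therefore
$$(1-z)\big\langle z^Q\psi(x)(x-\tilde x-1/z)\big\rangle\le1/\beta_*.$$
Now use $\psi\le u$ and $\psi(x)(x-1/z)\ge u(x-1/z-u)_+$. ∎

*Proof of Theorem 1(i).*

**Cube-root term.** Take $0<\eta\le1/2$, $z=1-\eta$ and $u=\eta/2$. Multiplying (2) by $z^{2q}$ and summing gives
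$$z^{-2}\big(\langle z^{2Q}\rangle-\delta\big)\le(1/z+u)\langle z^{2Q}\rangle+\big\langle z^Q(x-1/z-u)_+\big\rangle+\varphi.$$
Since $z^{-2}-z^{-1}\ge\eta$, Lemma 1 and (1) yield
$$\frac\eta2\langle z^{2Q}\rangle\le4\delta+2\varphi+\frac2{\eta^2\beta_*}\le4\sigma+\frac2{\eta^2\beta_*}.$$
Choose $\eta=\max\{32\sigma,(16/\beta_*)^{1/3}\}$. If $\eta\le1/2$, then $1-2\eta\langle Q\rangle\le\langle z^{2Q}\rangle\le1/2$, so $D\ge1/(4\eta)$. If $\eta>1/2$, the same bound follows from $D\ge1$. Thus
$$D\ge c\min\{1/\sigma,\beta_*^{1/3}\}.\tag{3}$$

**Doubly logarithmic term.** We have $1/\beta_*\le2$, because $\beta\ge F\ge1$ and, under an $r$-budget, $r/F\le\sigma<1$. Lemma 1 with $z=1/2$, together with (1) and (2), gives
$$p_{q+1}\le(2+u)p_q+2^q(2\sigma+4/u)+2\sigma.$$
Let $t_q=\sigma^{2^{-q}}$. We claim that $p_q\le11^qt_q$. This holds for $q=0$. If it holds for $q$, then the choice $u=1/t_{q+1}$ gives
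$$p_{q+1}\le(3\cdot11^q+6\cdot2^q+2)\,t_{q+1}\le11^{q+1}t_{q+1}.$$
For $m=\lfloor\frac12\log_2\ln(1/\sigma)\rfloor$ we obtain $\sum_{q<m}p_q\le11^m e^{-\sqrt{\ln(1/\sigma)}}$. This is at most $1/2$ when $\sigma$ is below a universal constant, and then $D\ge m/2$. Together with $D\ge1$, this proves $D\ge c\ln\ln(16/\sigma)$ for all $\sigma$. Combining this with (3) completes the proof. ∎

## V. Slot-based Load Balancing Scheme

### A. Description of the Scheme

Each server advertises *slots*, and a slot can hold one flow. The number of slots is kept above a floor that depends on the packet backlog. Vacant slots simulate traffic, which makes the controls at different servers independent.

**Virtual server.** A *floor* is a nonincreasing function $l:\{0,1,\dots\}\to\{0,\nu,2\nu,\dots\}$ whose limit is below one. Fix a floor and a mean slot lifetime $\tau\in[1,\beta]$. A virtual server is a Markov chain $(Q,x)$, where $x/\nu$ is the number of slots and $l(Q)\le x\le l(0)$. Its transitions are:

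- $Q\to Q+1$ at rate $x$;
- $Q\to Q-1$ at rate one, if $Q>0$;
- $x\to x-\nu$ at rate $x/(\nu\tau)$, which we call a *closing*.

After each transition, a *top-up* replaces $x$ by $\max\{x,l(Q)\}$.

For large $Q$, the quantity $Q+\tau x$ has bounded jumps, bounded jump rates and a uniformly negative drift. The chain therefore has a stationary law with geometric tails, which is unique because $(0,l(0))$ is reachable from every state. Expectations for a virtual server refer to this law. With $\pi_q=\mathbb P(Q=q)$, level crossing gives
$$\pi_{q+1}=\mathbb E[x;Q=q]\ge l(q)\pi_q,\qquad\mathbb Ex=1-\pi_0.\tag{4}$$

**Dispatcher.** Suppose $\pi_0\le1/2$, and put
$$\alpha=\frac{(\pi_0-\delta/2)_+}{1-\delta},\qquad\Lambda=8/\delta.$$
There are $\lfloor(1-\delta/8)n\rfloor$ *main* servers, and the others are *reserve* servers. A flow or packet that *overflows* goes to a uniformly random reserve server and stays there.

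Each main server maintains a virtual state $(Q,x)$ and a spare place with occupancy $B\in\{0,1\}$. These start in their stationary law, filled with dummy packets. Each new flow is independently marked *flexible* with probability $\alpha$, and *regular* otherwise.

1. **Regular flows.** A new regular flow takes any vacant slot, and overflows if there is none. While in a slot, it runs a timer of rate $1/\tau-1/\beta$. When the timer rings, the flow is dispatched again in the same way. A slot closes when its flow ends or leaves it.
2. **Vacant slots.** A vacant slot generates dummy packets at rate $\nu$ and closes at rate $1/\tau$. Every real or dummy packet of a slot increments $Q$.
3. **Flexible flows.** A new flexible flow overflows if the active flexible flows have total packet rate at least $(\pi_0-3\delta/8)n$. Otherwise it is admitted. Let $A$ be the packet rate of the admitted flexible flows, and $N_0$ the number of main servers with $B=0$. With probability $\min\{1,\Lambda N_0/A\}$, a packet of such a flow goes to a uniformly random one of these servers and sets $B=1$. Otherwise it overflows. Dummy packets are placed in the same way at rate $(\Lambda N_0-A)_+$.
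4. **Service.** Each server has a unit-rate Poisson clock of potential service completions, which is simulated while its real queue is empty. A tick decrements $Q$ if $Q>0$, and otherwise sets $B=0$.

Dummy packets affect only the virtual state.

**Proposition 1.** *The scheme makes at most $\alpha F+\beta/\tau-1$ switches per flow. If $\tau=\beta$, its violation probability is at most $\alpha$, and it is perfectly sticky when $\alpha=0$. The real backlog of a main server never exceeds $Q+1$. The long-run mean backlog per reserve server tends to zero as $n\to\infty$. In particular,*
$$\limsup_{n\to\infty}D\le\frac{\mathbb EQ+1}{1-\delta}.$$

*Proof.* See Appendix A. ∎

### B. Choice of the Floor

It remains to make both $\pi_0$ and $\mathbb EQ$ small. We raise the floor step by step as the queue approaches zero. A large step causes a costly overshoot, so the preceding steps must make it rare.

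**Ladder floor.** Fix a target $\pi^*\in(0,1/4]$. Let $b=2^J$ be the largest power of two not exceeding $\min\{K,\tau^{1/3}\}$, and put
$$L=\lceil\tau/b^2\rceil,\qquad I=\big\lceil\log_{3/2}\log_2(1/\pi^*)\big\rceil,\qquad\zeta_i=2^{1+(3/2)^i}.$$
Let $x_0<x_1<\dots<x_{J+I}$ be the numbers
$$1+\frac1b,\ \ 1+\frac2b,\ \ 1+\frac4b,\ \dots,\ 1+\frac{2^J}b,\ \ \zeta_1,\ \dots,\ \zeta_I,$$
each rounded up to a multiple of $\nu$. They are distinct because $\nu\le1/b$.

Define gaps $g_j=12b/2^j$ for $1\le j\le J$, and $g_j=1$ for $j>J$. Set $q_{J+I}=0$, $q_{j-1}=q_j+g_j$ and $m=q_0+L$. The floor is
$$l(q)=\begin{cases}\max\{x_j:q\le q_j\},&q\le q_0,\\ x_0,&q_0<q\le m,\\ 0,&q>m.\end{cases}$$

**Proposition 2.** *The ladder floor satisfies $\pi_0\le\pi^*$ and*
$$\mathbb EQ\le\log_{3/2}\log_2(1/\pi^*)+C\big(\tau^{1/3}+\tau/K^2\big).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1(ii).* Take $\tau=\beta$ under an $\epsilon$-budget, and $\tau=\max\{1,\beta/(1+r/2)\}$ under an $r$-budget. In both cases $\tau\le1+2\beta_*$. Any floor with $\pi_0\le\sigma/4$ gives $\alpha\le\epsilon/2$ or $\alpha\le r/(2F)$, respectively. By Proposition 1, the scheme then respects the budget.

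For large $n$, the ladder floor with $\pi^*=\sigma/4$ gives
$$D\le C\big(\beta_*^{1/3}+\beta_*/K^2+\ln\ln(16/\sigma)\big).\tag{5}$$
If $K\ge8/\sigma$, there is also a constant floor with value in $[1-\sigma/4,1-\sigma/8]$. Its virtual server is an M/M/1 queue, so it gives $D\le C/\sigma$ for large $n$. We distinguish three cases.

- If $K\ge\beta_*^{1/3}$ and $K\ge8/\sigma$, use the better of the two floors. The term $\beta_*/K^2$ in (5) is at most $\beta_*^{1/3}$.
- If $8/\sigma\le K<\beta_*^{1/3}$, then $\Phi=1/\sigma$, and the constant floor suffices.
- If $\beta_*^{1/3}\le K<8/\sigma$, then the right side of (5) is at most a constant times each entry in the minimum defining $\Phi$. ∎

## VI. Heavy Traffic, Delay Tails and Coarse Flows

### A. Perfect Stickiness in Heavy Traffic

Let $D_n^*(\delta)$ be the infimum of $D$ over all perfectly sticky schemes with $n$ servers.

**Theorem 2.** *Fix any $K\ge1$ and $F\ge1$. As $\delta\downarrow0$, both $\inf_nD_n^*(\delta)$ and $\limsup_{n\to\infty}D_n^*(\delta)$ equal*
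$$(1+o(1))\,\frac{\ln\ln(1/\delta)}{\ln(3/2)}.$$

*Proof.* See Appendix C. ∎

Thus the comparison in [1] between sticky schemes and random packet routing, which concerns the limit of long flows, reverses when the flow duration is fixed and the load is high enough.

### B. Stickiness Violation and the Delay Tail

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Let $\chi$ be an integer with $C_0\beta^{1/3}(\ln2\beta)^{2/3}\le\chi\le K$, and put*
$$\Gamma=\delta\chi+\chi^{3/2}/\sqrt\beta.$$

*(i) For every $n$, a scheme with violation probability $\epsilon$ has $\epsilon+\widetilde G_\chi\ge e^{-C\Gamma}$.*

*(ii) For all sufficiently large $n$, some scheme has $\epsilon+\widetilde G_\chi\le e^{-c\Gamma}$. It can be taken perfectly sticky if $\delta\ge2\exp(-\chi^{3/2}/(256\sqrt\beta))$.*

*Proof.* See Appendix D. ∎

Random packet routing has tail exponent $\delta\chi$, which vanishes in heavy traffic. The second term of $\Gamma$ does not. Part (i) also limits the tail clipping observed in [1]: pushing the tail probability far below $e^{-C\Gamma}$ requires a violation probability of at least about $e^{-C\Gamma}$.

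### C. Few Flows per Server

The hypothesis of Theorem 1(ii) cannot be dropped. When $K$ is small, rounding the number of flows becomes the main cause of delay.

**Theorem 4.** *For either budget, suppose that $K\le\beta_*^{1/3}$, that $\sigma\le1/(300K)$, and that $K$ is at distance at least $1/4$ from every integer. For all sufficiently large $n$, the optimal mean delay is within universal constant factors of*
$$\beta_*/K^2+\ln\ln(16/\sigma).$$

*Proof.* The upper bound is (5), and the doubly logarithmic lower bound was proved in Section IV. It remains to show $D\ge c\beta_*/K^2$.

Let $\eta=2048K^2/\beta_*$. If $\eta>1/(9K)$, then $\beta_*/K^2\le CK$, and (3) suffices. Otherwise put $z=1-\eta$ and $u=1/(16K)$. We always have $|x-1|\ge1/(4K)$, so $(x-1/z-u)_+\ge(x-1)_+/4$. Summing (2) with weights $z^q$ gives $\langle z^Q(x-1)\rangle\ge-\delta-\varphi$. By Lemma 1 and (1),
$$\frac{\langle z^Q\rangle}{4K}\le2\langle z^Q(x-1)_+\rangle-\langle z^Q(x-1)\rangle\le18\sigma+\frac{128K}{\eta\beta_*}.$$
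Hence $\langle z^Q\rangle\le1/2$, and so $D\ge1/(2\eta)$. ∎

## VII. Conclusion

We have determined the order of the optimal trade-off between mean packet delay and stickiness violation for Markovian traffic, with many servers and enough flows per server. Queue-aware flow assignment keeps the delay at the cube root of the flow duration, plus a term that is doubly logarithmic in the inverse spare capacity.

The slot-based scheme is meant to show what is achievable. It assumes known parameters, immediate feedback and per-flow state. We have not optimized its constants or quantified the number of servers it needs. The sharp cube-root constant, the parameter range not covered by Theorems 1 and 4, and non-exponential flow durations remain open.

## Appendix

### A. Proof of Proposition 1

A regular flow switches at most once per ring of its timer, and has at most $\beta/\tau-1$ rings on average. A flexible flow switches at most once per packet. This proves the claims about stickiness.

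Every real packet sent to a main server increments $Q+B$. Every service tick decrements both $Q+B$ and the real backlog, whenever they are positive. Hence the real backlog is at most $Q+B\le Q+1$.

It remains to treat the reserve servers. In the rest of this subsection, constants may depend on everything except $n$.

**Independence.** Whether vacant or occupied, a slot produces packets at rate $\nu$ and closes at rate $1/\tau$. Each empty spare place is filled at rate exactly $\Lambda$. No event changes two virtual states. The processes $(Q_i,x_i,B_i)$ are therefore independent stationary copies of one Markov chain. Balancing the transitions of $B$ gives
$$1\ge\Lambda\,\mathbb P(B=0)=\mathbb P(B=1,Q=0)\ge\pi_0-1/\Lambda.$$

The numbers of active regular and flexible flows are dominated by stationary M/M/$\infty$ processes $M$ and $M'$. Each of these is a sum of $n$ independent copies of a fixed M/M/$\infty$ process.

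**Overflow is rare.** Put $\theta=1-\pi_0-\delta/4$ and $\theta'=\pi_0-3\delta/8$. Let $W(t)$ be the indicator that at least one of the following holds at time $t$:
$$\sum_ix_i\le\theta n,\qquad\nu M\ge\theta n,\qquad\Lambda N_0\le\theta'n,\qquad\nu M'\ge\theta'n.$$
The last two conditions are omitted if $\alpha=0$. Nothing overflows while $W=0$.

After division by $n$, the limiting means of the four left sides are respectively at least $\theta+\delta/8$, at most $\theta-\delta/4$, at least $\theta'+\delta/8$, and equal to $\theta'-\delta/8$. Chebyshev's inequality gives $\mathbb EW\le C/n$. The numbers of slots and of admitted flexible flows are at most $Cn$. Hence flows and packets overflow to a given reserve server with total intensity at most $CW(t)$.

**Overflow periods are short.** For fixed $\kappa>0$, let
$$H(t)=\sup_{0\le s\le t}\int_s^t(W(u)-\kappa)\,du.$$
We claim that $\sup_t\mathbb EH(t)\to0$ as $n\to\infty$. Since $\kappa$ is arbitrary, it suffices to prove this when $W$ indicates just one of the four conditions.

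We use the following result [16]. Suppose an irreducible chain on a countable set has a function $f\ge1$ with finite sublevel sets and drift at most $C-cf$. Then its stationary law $\pi$ satisfies $\pi(f)<\infty$ and $\|P_t(y,\cdot)-\pi\|_{\rm TV}\le C'f(y)e^{-c't}$. This applies to the virtual chain on its recurrent class, with $f=e^{s(Q+\tau x)}$ for small $s$. It also applies to an M/M/$\infty$ queue, with a linear $f$.

Consequently, $2^k$ samples of $W$ spaced $2^k$ apart are within total variation distance $Cn2^ke^{-c2^k}$ of independent samples. Extend the stationary processes to negative times. Then
$$H(t)\le\int_{t-1}^tW(u)\,du+\sum_{k\ge1}\Big(\int_{t-4^k}^tW(u)\,du-\kappa4^{k-1}\Big)_+.$$
The $k$th term has mean at most $C4^k/n$. Its integral can also be written as an integral, over an offset in $[0,2^k]$, of a sum of $2^k$ samples spaced as above. For large $n$, convexity and Hoeffding's inequality thus bound its mean by $Cn8^ke^{-c2^k}$. Using the first bound when $4^k\le\sqrt n$, and the second otherwise, proves the claim.

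**Reserve backlog.** For a reserve server with $Q'$ packets and $N'$ flows, put $U=Q'+2FN'$. Its jumps have size at most $2F$, and its drift is at most
$$-\nu N'-\mathbf 1\{Q'>0\}+C_1W\le-\nu\mathbf 1\{U>0\}+C_1W$$
for some constant $C_1$. Take $\kappa=\nu/(2C_1)$ and $Y=(U-C_1H)_+$.

Since $H'\ge W-\kappa$ almost everywhere, the drift of $Y^2$ is at most $-\nu Y$ plus $4F^2$ times the jump intensity of $U$. Each overflow causes at most $2+2F$ jumps on average, so the long-run jump rate is at most $C/n$. The long-run mean of $Y$ is therefore at most $C/n$. As $Q'\le Y+C_1H$, the proof is complete. ∎

### B. Proof of Proposition 2

**Idle probability.** By (4), $\pi_q$ is nondecreasing on $[0,m+1]$, so $\pi_{q_0}\le1/L$. For $1\le j\le J$ we have $x_{j-1}^{g_j}\ge64$, since $(1+y)^{1/y}\ge2$ on $(0,1]$. Thus (4) gives
$$\pi_{q_j}\le\frac{64^{-j}}L\quad(0\le j\le J),\qquad\pi_{q_{J+i}}\le\frac{b^{-6}}{L\,\zeta_1\cdots\zeta_i}\quad(0\le i\le I).\tag{6}$$
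In particular, $\pi_0\le1/\zeta_I\le\pi^*$. Summing a geometric series also gives
$$\mathbb P(Q<q_{j-1})\le\frac{\pi_{q_{j-1}}}{x_{j-1}-1}.\tag{7}$$

**High rates are rare.** For $j\ge1$, let $E_j=\{x_{j-1}<x\le x_j\}$ and $e_j=\mathbb E[x;E_j]$. Consider the test function $s(Q)w(x)$, where
$$s(q)=\min\{(q-q_j)_+/g_j,\ 1\},\qquad w(x)=\min\{(x_j-x)_+,\ x_j-x_{j-1}\}.$$
Top-ups do not change it. Indeed, $s=0$ when $Q\le q_j$, and any other top-up ends at a rate at most $x_{j-1}$.

Closings contribute drift $xs(Q)\mathbf 1_{E_j}/\tau$. Since $x\ge1$ when $Q\le m$, packet arrivals and services together contribute a nonnegative drift except at $Q=q_{j-1}$. There they contribute at least $-(x_j-x_{j-1})/g_j$. Set the mean drift to zero, and use $1-s(Q)\le\mathbf 1\{Q<q_{j-1}\}$ and (7). We obtain
$$e_j\le\pi_{q_{j-1}}\Big(\frac{\tau(x_j-x_{j-1})}{g_j}+\frac{x_j}{x_{j-1}-1}\Big).$$

For $j\le J$, the bracket is at most $4^jL/6+3L$, because $b\le\tau/b^2\le L$. For $j=J+i$, it is at most $2\tau x_j$, and we have $x_j\le2\zeta_i$ and $\zeta_i^2/(\zeta_1\cdots\zeta_{i-1})=2^{6-i}$. Hence (6) yields
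$$e_j\le C\,16^{-j}\quad(1\le j\le J),\qquad x_{J+i}\,e_{J+i}\le C\,2^{-i}b^{-4}\quad(1\le i\le I).\tag{8}$$

**A potential for the overshoot.** For $\nu\le a\le1$, define
$$v(x)=(x-1+a)_+,\qquad V(x)=\sum_{i=1}^{x/\nu}\frac{v(i\nu)}i.$$
In the absence of top-ups, $\tau V(x)$ has drift exactly $-v(x)$. The function $v(x)/x$ is nondecreasing, and the sum has at most $v(x)/\nu+1$ nonzero terms. Therefore
$$x-1-v(x)\le-a,\qquad xV(x)\le v(x)\big(v(x)+\nu\big).\tag{9}$$

**Mean backlog.** Take $a=1/b$ and write $y=(x-1)_+$, so that $xV\le(y+2/b)^2$. Choose $m'\in\{m,\dots,m+b-1\}$ with $\mathbb E[xV;Q=m']\le\mathbb E[xV]/b$. Let
$$R=(Q-m')_+,\qquad f=R^2+2\tau RV(x).$$
Top-ups occur only when $R=0$, so they do not change $f$. The drift of $f$ is zero for $Q<m'$, and equals $x(1+2\tau V)$ for $Q=m'$. For $Q>m'$ it equals
$$2R(x-1-v)+x+1+2\tau V(x-1)\le-2R/b+x+1+2\tau Vy.$$
Setting the mean drift to zero and using $\mathbb Ex\le1$, we get
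$$\mathbb EQ\le m+2b+\tau\,\mathbb E\big[(y+2/b)^2(1+by/x)\big],$$
where $y/x=0$ if $x=0$.

The last integrand is at most $C/b^2$ on $\{x\le x_0\}$. On $E_j$ it is at most $C8^j/b^2$ for $j\le J$, and at most $Cbx^2$ for $j>J$. Since $\mathbb P(E_j)\le e_j$, the bounds (8) show that its expectation is at most $C/b^2$.

Finally, $m\le I+12b+L$ and $b\le L\le C(\tau^{1/3}+\tau/K^2)$. Thus $\mathbb EQ\le I+CL$, which is the stated bound. ∎

### C. Proof of Theorem 2

The upper bound follows from Propositions 1 and 2 with $\tau=\beta$ and $\pi^*=\delta/2$.

For the lower bound, fix $n$ and a perfectly sticky scheme with $D<\infty$. We use the notation of Section IV, with $\varphi=0$. Flows at a server end with intensity $x/F$.

**Second moment.** For $A>0$, let $h(0)=0$ and $h'(s)=2\min\{s,A\}$. Put $f=h(Q+\beta x)-h(\beta x)$. Since $0\le f\le2AQ$, its average drift is zero. By convexity, flow arrivals do not decrease $f$.

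The other transitions give $Q+\beta x$ the drift $-\mathbf 1\{Q>0\}$. By convexity again, they give $h(Q+\beta x)$ a drift of at least $-2(Q+\beta x)$. They give $-h(\beta x)$ a drift of at least $2x\min\{\beta(x-\nu),A\}$. Averaging and letting $A\to\infty$, which is justified by the bounded moments of $x$, we obtain
$$\langle x^2\rangle\le\nu+1+\langle Q\rangle/\beta\le2+\langle Q\rangle.$$

**Third moment.** The function $(1-2^{-Q})x^2$ has drift at least $2^{-Q-1}x^2(x-2)-2x^2/\beta$. Hence
$$\langle2^{-Q}x^3\rangle\le6\langle x^2\rangle\le Z,\qquad\text{where }Z=6(2+\langle Q\rangle).$$
By (2) and Hölder's inequality, $p_{q+1}\le p_q^{2/3}(2^qZ)^{1/3}$. Induction from $p_0=\delta$ gives
$$p_q\le2^qZ\,\delta^{(2/3)^q}.$$

Let $\ell=\log_{3/2}\ln(1/\delta)$ and $m=\lfloor\ell-2\log_{3/2}\ell\rfloor$. Either $\langle Q\rangle\ge\ell$, or
$$\sum_{q<m}p_q\le6(2+\ell)\,2^\ell e^{-\ell^2}=o(1).$$
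In both cases $D\ge(1-o(1))\ell$, uniformly over $n$ and over schemes. ∎

### D. Proof of Theorem 3

The hypothesis gives $\chi\le K\le\beta$, $\nu\le1/\chi$ and $\chi^{3/2}/\sqrt\beta\ge C_0^{3/2}\ln2\beta$. For large $C_0$, constant factors and fixed powers of $\beta$ can therefore be absorbed in the exponentials.

**Part (i).** Put
$$\gamma=\Gamma/\chi\le3/2,\qquad t=\chi/\gamma,\qquad x^*=1-\delta-\gamma/8\ge5/16.$$
Note that $t/\beta\le\gamma$. Let the home of a flow be its initial server. Call a packet *bad* if it is diverted or finds at least $\chi$ packets on arrival.

Fix a server and a window of length $t$, and condition on the past. Let $x$ be the packet rate of the flows at home there when the window starts. Let $A$ be the number of packets these flows generate in the window, and let $S$ be the number of potential service completions. Then $S$ is Poisson with mean $t$ and independent of $A$.

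The last of the $A$ packets that is not bad finds fewer than $\chi$ packets. So at most $S+\chi$ of them are not bad. We claim that
$$\mathbb E(A-S-\chi)_+\ge c\chi e^{-C\Gamma}(x-x^*)_+.\tag{10}$$

- *Case $x\ge25$.* Here $\mathbb EA\ge xte^{-\gamma}\ge xt/5$, while $\mathbb ES+\chi\le5t/2$. The left side of (10) is thus at least $xt/10\ge x\chi/15$.

- *Case $x^*\le x<25$.* The number of flows that survive the window is binomial. With probability at least $1/2$, it is at least the integer part of its mean. The survivors then have total packet rate at least
$$x^*e^{-\gamma}-\nu\ge\max\{1-3\gamma,\ 1/20\}.$$
Given this event, $A$ dominates a Poisson variable with mean $\mu=t\max\{1-3\gamma,1/20\}$. Stirling's formula gives $\mathbb P(\mathrm{Poi}(\mu)\ge\mu+u)\ge ce^{-Cu^2/\mu}$ for $\mu\ge1$ and $0\le u\le180\mu$. Taking $u=6\chi$ shows that $\mathbb P(A\ge t+2\chi+1)\ge ce^{-C\Gamma}$. Since $\mathbb P(S\le t+1)\ge1/2$, (10) follows.

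Now average (10) over servers and window positions. Each packet is counted at one server, for a set of positions of length at most $t$. The long-run average of $(x-x^*)_+$ is at least $1-\delta-x^*=\gamma/8$. So bad packets occur at rate at least $c\gamma^2e^{-C\Gamma}$ per server.

Diverted packets occur at rate at most $2\epsilon$. A packet that finds at least $\chi$ packets has delay above $\chi$ with probability at least $1/2$. Hence $2\epsilon+2\widetilde G_\chi\ge c\gamma^2e^{-C\Gamma}$. As $\gamma^2\ge1/\beta$, this proves (i).

**Part (ii).** We use the slot-based scheme with $\tau=\beta$. A packet that finds fewer than $\chi/2$ packets has delay above $\chi$ with probability at most $Ce^{-c\chi}$. By level crossing, the other packets arrive at a rate equal to the fraction of time that the real backlog is at least $\chi/2+1$. Proposition 1 therefore gives, as $n\to\infty$,
$$\widetilde G_\chi\le2\,\mathbb P(Q\ge\chi/2)+Ce^{-c\chi}+o(1),\tag{11}$$
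where $Q$ is the virtual backlog. Put $a=\sqrt{\chi/\beta}/16$, and note that $\nu\le a/4$.

If $\delta\ge a$, use a constant floor with value in $[1-\delta/2,1-\delta/4]$. Then $\alpha=0$ and $\mathbb P(Q\ge\chi/2)\le e^{-\delta\chi/8}$, which suffices by (11).

If $\delta<a$, let $l(q)$ be $1+a$ rounded up to a multiple of $\nu$ for $q\le\chi/8$, and zero otherwise. By (4), $\pi_0\le e^{-a\chi/16}$. Hence $\alpha\le2e^{-a\chi/16}$, and $\alpha=0$ under the condition stated in the theorem.

Take $v$ and $V$ from Appendix B with this value of $a$, and let $Z=Q+\beta V(x)$. We have $x\le1+2a$ and $v\le3a$, and $x\ge15/16$ whenever $v>0$. By (9), $\beta V\le\chi/8$.

When $Q>\chi/8+1$, the next transition causes no top-up. The drift of $Z$ is then at most $-a$, and its upward jumps equal one. The sum of its squared jumps, weighted by their rates, is
$$x+1+\beta\nu v^2/x\le5/2,$$
where we used $\chi\nu\le1$. Since $e^u\le1+u+u^2$ for $u\le1$, the function $f=e^{aZ/5}$ has drift at most $-a^2f/10$ in these states.

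In all other states, the total transition rate is at most $4$, and $Z\le\chi/4+2$ after any transition. Dynkin's formula for the nonnegative function $f$ thus gives
$$\mathbb E[f;\ Q>\chi/8+1]\le40a^{-2}e^{a(\chi/4+2)/5}.$$
By Markov's inequality, $\mathbb P(Q\ge\chi/2)\le C\beta e^{-a\chi/20}$. Since $a\chi\ge c\Gamma$ in this case, (11) completes the proof. ∎
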